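# A Short Proof of the PAC Bound for Episodic POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that cannot observe the state of its environment may need exponentially many episodes to learn to act well. Guo, Doroudi and Brunskill (2016) proved that their algorithm EEPORL needs only polynomially many on a class of episodic POMDPs with full-rank parameters. We give a short proof of their theorem, for the same algorithm and with a smaller bound. The proof uses only textbook facts, and it includes the analysis of the spectral estimator that the original imports. We also show that if a best-fitting model may replace that estimator, the bound follows without recovering any latent state.

## 1 INTRODUCTION

In applications such as dialogue, diagnosis and tutoring, a reinforcement learning (RL) agent sees only noisy evidence about the state that determines its reward. A basic question is how much experience it needs. An episodic algorithm is probably approximately correct (PAC) if, with high probability, the number of episodes in which it is not near-optimal is polynomially bounded.

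Guo, Doroudi and Brunskill (2016), henceforth GDB, gave such an algorithm for a class of partially observable Markov decision processes (POMDPs). It explores at random for four steps per episode, estimates a hidden Markov model (HMM) by the method of moments, and then plans. Their proof has seven main lemmas and six auxiliary ones. It also rests on the finite-sample theorem of Anandkumar, Hsu and Kakade (2012), henceforth AHK, which has a long perturbation analysis of its own.

We replace both analyses with one short argument, based on three observations.

1. In the basis of the hidden states, every matrix inversion in the algorithm solves a linear system whose exact solution has a known norm bound. One identity controls all of these inversions, including those inside the spectral estimator.
2. In the same basis, the one eigendecomposition is that of a nearly diagonal matrix. The output does not depend on how the eigenvectors are scaled, so their condition number never has to be estimated.
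3. The planner's recursion can be compared directly with the true one, with no intermediate estimated POMDP.

The resulting bound is smaller than GDB's by a factor of at least $H^2|A|^8|R|^2|Z|^2|S|^{12}$. A second, independent argument (Theorem 2) is shorter still, but it changes the estimator.

## 2 BACKGROUND AND RELATED WORK

The closest work is GDB, whose proof is the only one we know for EEPORL. The algorithm, the induced HMM, its singular value bounds and the labeling argument are theirs. We reprove what we need. Bounding value error by model error through induction on the horizon is standard (e.g. Ross et al., 2009).

The spectral estimator is due to AHK, who build on Chang (1996) and Mossel and Roch (2006). De Castro et al. (2015) give another detailed perturbation analysis of it. Separating eigenvalues by a random direction and then applying Gershgorin's theorem is a known device (AHK; Moitra, 2018). From Hsu, Kakade and Zhang (2012) we take the concentration bound and the idea of measuring operator errors in the basis of the hidden states. None of these tools is new. Our contribution is to arrange them so that most of the perturbation theory becomes unnecessary.

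Later algorithms handle much larger classes of POMDPs by optimistic exploration (Jin et al., 2020; Liu et al., 2022; Chen et al., 2022). Their analyses must control confidence sets under adaptively collected data, and they do not apply to EEPORL. Shaw et al. (2026) weaken the rank conditions for spectral recovery, and Zhang et al. (2026) derive parameter recovery from a small likelihood gap.

Our Theorem 2 rearranges the telescoping argument for observable operators used by Hsu et al., Jin et al. and Liu et al. It is an approximate form of the fact that equivalent minimal linear models differ by a change of basis (Carlyle and Paz, 1971).

## 3 PROBLEM SETTING

A POMDP has finite sets $S,A,Z,R$ of states, actions, observations and rewards. An episode lasts $H\ge4$ steps and starts at $s_1\sim b$. At step $t$ the agent takes action $a_t$ and receives $r_t\sim R_{a_t}(\cdot|s_t)$. The state moves to $s_{t+1}\sim T_{a_t}(\cdot|s_t)$, and the agent observes $z_{t+1}\sim Z_{a_t}(\cdot|s_{t+1})$. We write $T_a,Z_a,R_a$ as column-stochastic matrices.

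A policy $\pi$ is a tree with an action at its root and a subtree $\pi_{rz}$ for each pair $(r,z)$. Let $\alpha^\pi(s)$ be its expected total reward from state $s$. For depth $H$, put $V^\pi=\langle b,\alpha^\pi\rangle$ and $V^*=\max_\pi V^\pi$. Let $V_{\max}$ bound every $|r|$, and every $|\alpha^\pi(s)|$ of depth at most $H$.

GDB assume the following.

1. The problem is episodic with a finite horizon.
2. Every state can be reached with positive probability in two steps.
3. Every $T_a$, $Z_a$ and $R_a$ has rank $|S|$.

Let $\sigma_T,\sigma_Z,\sigma_R\in(0,1]$ be the least singular values of these matrices, minimized over $a$. We assume $|A|\ge2$ and $\epsilon\le2V_{\max}$, since otherwise every policy is $\epsilon$-optimal.

## 4 ALGORITHM

This section restates EEPORL. Put $k=|A|^2|S|$ and $d=|A|^2|R||Z|$.

### 4.1 Phase 1

Each of the first $N$ episodes begins with four random actions. The actions $a_1,a_2$ are independent and uniform, and $a_{t+2}\sim\Pi(\cdot|a_t)$, where $\Pi=\frac12(I+\mathbf 1\mathbf 1^\top/|A|)$. This is GDB's policy with their parameter $c=1/|A|$. Any $c=\Theta(1/|A|)$ changes only constants.

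The triples $h_t=(a_t,s_{t+1},a_{t+1})$ form a Markov chain on $k$ states, and $h_t$ emits $x_t=(a_t,z_{t+1},r_{t+1},a_{t+1})$, which takes $d$ values. The transition and emission matrices have entries

$$\mathbf T(a',s',a''\mid a,s,a')=T_{a'}(s'|s)\,\Pi(a''|a),\qquad \mathbf O(a,z,r,a'\mid a,s,a')=Z_a(z|s)\,R_{a'}(r|s),$$

and are zero where the shared actions disagree. The algorithm records $(x_1,x_2,x_3)$.

### 4.2 Parameter Estimation

Identify each $x_t$ with a coordinate vector of $\mathbb R^d$. For $v\in\{2,3\}$, let $\bar v$ be the other element, and define the moments

$$p=\mathbb E[x_2],\qquad P_{1v}=\mathbb E[x_1x_v^\top],\qquad Q_v(\eta)=\mathbb E[x_1x_{\bar v}^\top\langle\eta,x_v\rangle].$$

Hats on these denote empirical averages, and $^+$ denotes the pseudoinverse.

1. Let $U_1,U_2$ hold the top $k$ left and right singular vectors of $\hat P_{12}$. Let $U_3$ hold the top $k$ right singular vectors of $\hat P_{13}$. Put
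$$B_v(\eta)=\big(U_1^\top\hat Q_v(\eta)U_{\bar v}\big)\big(U_1^\top\hat P_{1\bar v}U_{\bar v}\big)^{-1}.$$
2. Draw a uniform unit vector $\theta\in\mathbb R^k$, and let $W$ be a matrix of eigenvectors of $B_3(U_3\theta)$. Define $K_v\in\mathbb R^{d\times k}$ by letting $K_v^\top\eta$ be the diagonal of $W^{-1}B_v(\eta)W$. Put $\hat M_v=U_vU_v^\top K_v$.
3. Put $\hat{\mathbf O}=\hat M_2$, $\hat{\mathbf T}=\hat{\mathbf O}^+\hat M_3$, $\hat w=\hat{\mathbf O}^+\hat p$ and $\hat u=\hat{\mathbf T}^{-2}\hat w$.
4. Label each column $h$ of $\hat{\mathbf O}$ with the actions $(a,a')$ of a row in which its entry is at least $2/(3|R||Z|)$.
5. For $h$ labeled $(a,a')$, restrict column $h$ of $\hat{\mathbf O}$ to the rows with those actions. Normalize its two marginals to get $\hat p(r|h)$ and $\hat p(z|h)$. For each $a''$, normalize column $h$ of $\hat{\mathbf T}$ over the states $h'$ labeled $(a',a'')$ to get $\hat p(h'|h)$. Normalize $\hat u$ over the states of each label to get $\hat b(h)$.

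To normalize a vector, replace its negative entries by zero or by their absolute values, and divide by the sum.

Steps 1 and 2 are AHK's Algorithm B, with $W$ shared between the views as in their Appendix B.4. They draw a random rotation with first row $\theta$. Its other rows cancel from the output because $B_v$ is linear in $\eta$. Splitting the sample between the moments, as they suggest, would change only constants below.

### 4.3 Phase 2

Let $\pi$ have root action $a'$, let $a_{rz}$ be the root action of $\pi_{rz}$, and let $h$ be labeled $(a,a')$. At depth one put $\beta^\pi(h)=\sum_r r\,\hat p(r|h)$. At greater depth put

$$\beta^\pi(h)=\sum_{r,z}\ \sum_{h'\text{ labeled }(a',a_{rz})}\hat p(r|h)\,\hat p(h'|h)\,\hat p(z|h')\,\big(r+\beta^{\pi_{rz}}(h')\big).\tag{1}$$

The algorithm maximizes $\hat V^{a,\pi}=\sum_{h\text{ labeled }(a,a')}\hat b(h)\beta^\pi(h)$ over $a$ and all $H$-step policies $\pi$. It follows the maximizer $\hat\pi$ in every remaining episode.

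## 5 THEORY

### 5.1 PAC Theorem Setup

Unmarked norms are Euclidean or spectral. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and *small* means below a suitable absolute constant.

Put $M_2=\mathbf O$, $M_3=\mathbf{OT}$, $\omega=\sigma_R\sigma_Z$ and $\tau=\sigma_T/2$. Grouped by actions, $\mathbf T$ is block diagonal with blocks $T_{a'}\otimes\Pi$. Likewise $\mathbf O$ is block diagonal, and each block consists of columns of some $Z_a\otimes R_{a'}$. Hence

$$\sigma_k(\mathbf T)\ge\tau,\qquad\sigma_k(M_2)\ge\omega,\qquad\sigma_k(M_3)\ge\omega\tau.\tag{2}$$

These three matrices are column-stochastic, so their norms are at most $\sqrt k$.

Let $u(a,s,a')=b(s)/|A|^2$. As $\Pi$ is doubly stochastic, $h_1$ has law $\mathbf Tu$ and $h_2$ has law $w=\mathbf T^2u$. Let $F(x,h)=\Pr(x_1=x,h_2=h)$ and $\Lambda_v(\eta)=\operatorname{diag}(M_v^\top\eta)$. The three emissions are independent given $h_2$, so

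$$p=\mathbf Ow,\qquad P_{1v}=FM_v^\top,\qquad Q_v(\eta)=F\Lambda_v(\eta)M_{\bar v}^\top.\tag{3}$$

Fix $\delta\in(0,1)$. GDB's constant $C_{d,d,d}(\delta/3)$ is

$$C=\min_{v\in\{2,3\}}\min\left\{\frac{\min_{i\ne j}\|M_v(e_i-e_j)\|\ \sigma_k(P_{1\bar v})^2}{\|Q_v\|\,k^5\kappa^4}\cdot\frac{\delta/3}{\log(3k/\delta)},\ \ \sigma_k(P_{1v})\right\}.$$

Here $\|Q_v\|=\max_{\|\eta\|=1}\|Q_v(\eta)\|$, and $\kappa\ge1$ is the condition number of the matrix $\Pr(x_1|h_2)$. Their theorem, in the form derived at the end of their appendix, says that with probability at least $1-\delta$ the number of episodes that are not $\epsilon$-optimal is

$$O\!\left(\frac{H^4V_{\max}^2|A|^{12}|R|^4|Z|^4|S|^{12}\big(1+\sqrt{\log(3/\delta)}\big)^2\log(3/\delta)}{C^2\,\sigma_T^6\,\sigma_R^8\,\sigma_Z^8\,\epsilon^2}\right).\tag{4}$$

Put $\sigma=\min_v\sigma_k(P_{1v})\le1$. If $\sigma=0$, then $C=0$ and (4) asserts nothing. So we assume $\sigma>0$, which gives $F$ rank $k$. We need reachability only in this form.

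### 5.2 PAC Theorem

**Theorem 1.** *There is an absolute constant $c_0$ such that, if*

$$N\ge c_0\,\frac{H^2V_{\max}^2|A|^4|R|^2|Z|^2\log(3/\delta)}{C^2\,\sigma_T^6\,\sigma_R^6\,\sigma_Z^6\,\epsilon^2},$$

*then with probability at least $1-\delta$ EEPORL has expected reward at least $V^*-\epsilon$ in every episode after the first $N$. In particular, the bound (4) holds.*

We state the lemmas and deduce the theorem. The lemmas are proved in full in the appendix. The first handles every inversion in the algorithm.

**Lemma 1.** *Let $LX=Y$, where $L$ has full column rank and least singular value at least $\ell>0$. Suppose $\|\hat L-L\|\le\nu$ and $\|\hat Y-Y\|\le\nu$, with $\nu\le\ell/2$. Then $\hat L$ has full column rank, and $\|\hat L^+\hat Y-X\|\le2\nu(1+\|X\|)/\ell$.*

Let $\xi$ be the largest Euclidean error among the empirical laws of $x_2$, $(x_1,x_2)$, $(x_1,x_3)$ and $(x_1,x_2,x_3)$. It bounds the errors of $\hat p$, of $\hat P_{1v}$, and of $\hat Q_v(\eta)$ for all $\|\eta\|\le1$. Put

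$$\rho=\frac{k^4\xi}{\delta\sigma\omega^2\tau},\qquad\zeta=\frac{dk^5\xi}{\delta\sigma\omega^3\tau^3},\qquad\text{so that }\xi\le\rho\le\zeta.$$

The next two lemmas follow the error through steps 1–2 and steps 3–5.

**Lemma 2.** *Fix a sample for which $\rho$ is small. With probability at least $1-\delta/2$ over $\theta$, steps 1 and 2 are well defined and, after one common permutation of columns, $\|\hat M_v-M_v\|\lesssim\rho$ for $v=2,3$.*

The remaining steps do not depend on the order of the columns, so we take this permutation to be the identity.

**Lemma 3.** *Suppose $\zeta$ is small and the conclusion of Lemma 2 holds. Then all labels are correct, and each distribution computed in step 5 is within $O(\zeta/|A|)$ of the true one in $\ell_1$.*

In (1), the estimates used for $z$ depend on the action chosen after seeing $z$. The weights therefore need not sum to one, and the next lemma allows for this.

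**Lemma 4.** *Suppose the labels are correct and each distribution in step 5 has $\ell_1$ error at most $\nu\le1/(3H|A|)$. Then $|\hat V^{a,\pi}-V^\pi|\le19H|A|\nu V_{\max}$ for all $a$ and $\pi$.*

The last lemma only converts the result into GDB's notation.

**Lemma 5.** $C\le\delta\sigma/k^5$.

*Proof of Theorem 1.* An empirical law of $N$ independent samples has expected squared Euclidean error at most $1/N$. Changing one sample moves it by at most $\sqrt2/N$. McDiarmid's inequality and a union bound over the four laws give, with probability at least $1-\delta/2$,

$$\xi\le\frac{1+\sqrt{\log(8/\delta)}}{\sqrt N}.\tag{5}$$

By Lemma 5 and the choice of $N$,

$$\zeta\le\frac{d\,\xi}{C\omega^3\tau^3}\lesssim\frac{\epsilon}{\sqrt{c_0}\,HV_{\max}}.$$

For large $c_0$ this makes $H\zeta$ small, so Lemmas 2, 3 and 4 apply in turn. With total probability at least $1-\delta$, every $\hat V^{a,\pi}$ is then within $O(H\zeta V_{\max})\le\epsilon/2$ of $V^\pi$. The maximizer therefore has $V^{\hat\pi}\ge V^*-\epsilon$. ∎

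### 5.3 PAC Theorem Without State Recovery

Theorem 1 has to follow the steps of a given estimator. If any way of matching moments is allowed, the eigenvectors and labels can be dropped.

Keep Phase 1. Among all POMDPs on $S,A,Z,R$, choose one whose law of $(a_1,r_1,z_2,a_2,r_2,z_3,a_3,r_3)$ under the exploration policy is closest to the empirical law in Euclidean norm. A minimizer exists by compactness, though we do not claim that it can be found efficiently. In Phase 2, follow an optimal policy of this model.

**Theorem 2.** *Suppose some action $\bar a$ has $m=\min_s(T_{\bar a}b)(s)>0$. There is an absolute constant $c_1$ such that this policy is $\epsilon$-optimal with probability at least $1-\delta$ whenever*

$$N\ge c_1\,\frac{H^4V_{\max}^2|A|^4|R|^3|Z|^2|S|^2\log(3/\delta)}{m^2\,\sigma_R^4\,\sigma_Z^2\,\epsilon^2}.$$

*The matrices $T_a$ need not have full rank.*

This bound is also within (4). Indeed $P_{12}=M_2\operatorname{diag}(\mathbf Tu)M_3^\top$ gives $\sigma\le km$ for every $\bar a$, so $C\le m$ by Lemma 5.

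## 6 CONCLUSION

The PAC guarantee for EEPORL, including its spectral subroutine, follows from one identity for linear systems, Gershgorin's theorem and an induction on the horizon. We have not tried to optimize the exponents. The polynomial dependence on $1/\delta$ inside $C$ enters our proof only through the random direction $\theta$, and Theorem 2 shows that the learning problem itself does not require it.

## References

- A. Anandkumar, D. Hsu and S. Kakade (2012). A method of moments for mixture models and hidden Markov models. *COLT*. arXiv:1203.0683.
- J. Carlyle and A. Paz (1971). Realizations by stochastic finite automata. *J. Comput. Syst. Sci.* 5.
- J. Chang (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.* 137.
- F. Chen, Y. Bai and S. Mei (2022). Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990.
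- Y. De Castro, E. Gassiat and S. Le Corff (2015). Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. arXiv:1507.06510.
- Z. D. Guo, S. Doroudi and E. Brunskill (2016). A PAC RL algorithm for episodic POMDPs. *AISTATS*. arXiv:1605.08062.
- D. Hsu, S. Kakade and T. Zhang (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* 78. arXiv:0811.4413.
- C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu (2020). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*. arXiv:2006.12484.
- Q. Liu, A. Chung, C. Szepesvári and C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*. arXiv:2204.08967.
- A. Moitra (2018). *Algorithmic Aspects of Machine Learning*. Cambridge University Press.
- E. Mossel and S. Roch (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* 16.
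- S. Ross, M. Izadi, M. Mercer and D. Buckeridge (2009). Sensitivity analysis of POMDP value functions. *ICMLA*.
- S. Shaw, T. Manderson, C. Kessens and N. Roy (2026). Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930.
- J. Zhang, S. Amin, J. Zhang and P. Jaillet (2026). From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575.

## A Appendix Overview

Appendix B lists the textbook facts we use. Appendix C proves Lemmas 1–5, which completes the proof of Theorem 1. Appendix D proves Theorem 2.

## B Helper Lemmas

- **Weyl.** $|\sigma_j(X)-\sigma_j(Y)|\le\|X-Y\|$ for matrices of equal size.
- **Gershgorin.** If the discs $\{\lambda:|\lambda-X_{jj}|\le\sum_{i\ne j}|X_{ji}|\}$ are disjoint, each contains exactly one eigenvalue of $X$, counted with multiplicity.
- **McDiarmid.** If a function of $N$ independent variables changes by at most $c$ when one variable changes, it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Nc^2))$.
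- **Random directions.** For $k\ge3$, a coordinate of a uniform unit vector $\theta\in\mathbb R^k$ has density at most $\sqrt{k/(2\pi)}$. Hence $\Pr(|\langle\theta,y\rangle|<t\|y\|)\le t\sqrt k$ for fixed $y$.

## C Main Lemmas

### C.1 Proof of Lemma 1

By Weyl's inequality, $\hat L$ has full column rank and $\|\hat L^+\|\le2/\ell$. The bound follows from

$$\hat L^+\hat Y-X=\hat L^+\big((\hat Y-Y)-(\hat L-L)X\big).\qquad∎$$

### C.2 Proof of Lemma 2

**Subspaces.** Let $(P,U)$ be $(P_{12},U_1)$, $(P_{12}^\top,U_2)$ or $(P_{13}^\top,U_3)$. By (3), $P$ has rank $k$, and its range is that of $F$, $M_2$ or $M_3$ respectively. We have $\|(I-UU^\top)P\|\le\sigma_{k+1}(\hat P)+\xi\le2\xi$. Each $y$ in the range equals $Pg$ for some $g$ with $\|g\|\le\|y\|/\sigma$. So

$$\|y-UU^\top y\|\le\frac{2\xi}{\sigma}\|y\|,\qquad\text{and hence}\qquad\|U^\top y\|\ge\frac{\|y\|}2.\tag{6}$$

Put $G=U_1^\top F$. Since $\sigma\le\sigma_k(FM_2^\top)\le\sqrt k\,\sigma_k(F)$, (6) gives $\|G^{-1}\|\le2\sqrt k/\sigma$.

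**Change of basis.** Let $\|\eta\|\le1$. By step 1, $G^{-1}B_v(\eta)G$ is the solution $X$ of

$$X\,\big[G^{-1}U_1^\top\hat P_{1\bar v}U_{\bar v}\big]=\big[G^{-1}U_1^\top\hat Q_v(\eta)U_{\bar v}\big].$$

Removing the hats changes each bracket by at most $2\sqrt k\,\xi/\sigma$. By (3), the brackets then become $M_{\bar v}^\top U_{\bar v}$ and $\Lambda_v(\eta)M_{\bar v}^\top U_{\bar v}$. The exact solution is thus $\Lambda_v(\eta)$, which has norm at most 1.

Apply Lemma 1 to the transposed system, with $\ell=\sigma_k(M_{\bar v})/2$ from (6). Using (2), we find that $B_v$ is well defined and

$$G^{-1}B_v(\eta)G=\Lambda_v(\eta)+E_v(\eta),\qquad\|E_3(\eta)\|\lesssim\frac{\sqrt k\,\xi}{\sigma\omega},\qquad\|E_2(\eta)\|\lesssim\frac{\sqrt k\,\xi}{\sigma\omega\tau}.\tag{7}$$

Both errors are $O(\rho/k)$.

**Eigenvectors.** Write $\Lambda=\Lambda_3(U_3\theta)$ and $E=E_3(U_3\theta)$. The diagonal entries of $\Lambda$ are $\lambda_j=\langle\theta,U_3^\top M_3e_j\rangle$. By (2) and (6), the vectors $U_3^\top M_3e_j$ are at least $\omega\tau/2$ apart. A union bound over fewer than $k^2/2$ pairs shows that, with probability at least $1-\delta/2$, the $\lambda_j$ are at least $\gamma=\delta\omega\tau/(2k^{5/2})$ apart. By (7), $\|E\|/\gamma\lesssim\rho/k$.

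The $j$th Gershgorin disc of $\Lambda+E$ lies within distance $\sqrt k\|E\|\le\gamma/4$ of $\lambda_j$. So it contains exactly one eigenvalue $\lambda$, which is real because nonreal eigenvalues come in conjugate pairs. A unit eigenvector $y$ for $\lambda$ satisfies $(\lambda I-\Lambda)y=Ey$. Its component orthogonal to $e_j$ therefore has norm at most $2\|E\|/\gamma$, and with the right sign $\|y-e_j\|\lesssim\rho/k$.

Rescaling the columns of $W$ does not change the diagonal of $W^{-1}B_v(\eta)W$. Reordering them permutes the columns of $K_2$ and $K_3$ together. We may therefore assume that $W=G(I+\Delta)$ with $\|\Delta\|\lesssim\rho/\sqrt k$.

**Diagonals.** For $\|\eta\|\le1$, omitting the argument $\eta$, (7) gives

$$W^{-1}B_vW-\Lambda_v=(I+\Delta)^{-1}\big(\Lambda_v\Delta-\Delta\Lambda_v+E_v(I+\Delta)\big).$$

The right side has norm $O(\rho/\sqrt k)$. The diagonal of the left side is the $k$-vector $(K_v-M_v)^\top\eta$, so $\|K_v-M_v\|\lesssim\rho$. Finally, (6) gives

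$$\|\hat M_v-M_v\|\le\|K_v-M_v\|+2\sqrt k\,\xi/\sigma\lesssim\rho.\qquad∎$$

### C.3 Proof of Lemma 3

Step 3 solves perturbed versions of four systems in turn. Lemma 1 and (2) give the errors below. Each is $O(\zeta)$, so the hypothesis $\nu\le\ell/2$ holds each time.

| Exact system | Solution | Its norm | Estimate | Error, up to a constant |
|---|---|---|---|---|
| $\mathbf OX=M_3$ | $\mathbf T$ | $\le\sqrt k$ | $\hat{\mathbf T}$ | $\sqrt k\rho/\omega$ |
| $\mathbf OX=p$ | $w$ | $\le1$ | $\hat w$ | $\rho/\omega$ |
| $\mathbf TX=w$ | $\mathbf Tu$ | $\le1$ | $\hat{\mathbf T}^{-1}\hat w$ | $\sqrt k\rho/(\omega\tau)$ |
| $\mathbf TX=\mathbf Tu$ | $u$ | $\le1$ | $\hat u$ | $\sqrt k\rho/(\omega\tau^2)$ |

The largest of these equals $\zeta/(d\sqrt k)$. So every entry of $\hat{\mathbf O}$, $\hat{\mathbf T}$ and $\hat u$ has error $O(\zeta/(d\sqrt k))$, which is below $1/(3|R||Z|)$.

Each column of $\mathbf O$ has an entry of at least $1/(|R||Z|)$ and vanishes in rows with the wrong actions. So some row passes the threshold in step 4, and every row that passes gives the correct label.

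Now let $y\ge0$ and $\|\hat y-y\|_1<\|y\|_1$. Repairing the negative entries of $\hat y$ does not increase its error. The triangle inequality then gives

$$\|\operatorname{normalize}(\hat y)-\operatorname{normalize}(y)\|_1\le2\|\hat y-y\|_1/\|y\|_1.$$

Each vector normalized in step 5 is built from at most $|R||Z|$ entries, since $|S|\le|Z|$. Its exact version has mass $1$, $\Pi(a''|a)$ or $1/|A|^2$, and so at least $1/|A|^2$. That version normalizes to the corresponding column of $R_{a'}$, $Z_a$ or $T_{a'}$, or to $b$. As $|A|^2|R||Z|=d$, the final error is $O(\zeta/\sqrt k)=O(\zeta/|A|)$. ∎

### C.4 Proof of Lemma 4

Let $h=(a,s,a')$. The true value $\alpha^\pi(s)$ satisfies recursion (1) with the weights $q(r,s',z)=R_{a'}(r|s)T_{a'}(s'|s)Z_{a'}(z|s')$.

For fixed $a''$, let $\hat q_{a''}(r,s',z)=\hat p(r|h)\hat p(h'|h)\hat p(z|h')$, where $h'=(a',s',a'')$. Replacing one factor at a time gives $\|\hat q_{a''}-q\|_1\le3\nu$. The weights used in (1) are $\hat q(r,s',z)=\hat q_{a_{rz}}(r,s',z)$, so

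$$\|\hat q-q\|_1\le\sum_{a''}\|\hat q_{a''}-q\|_1\le\mu,\qquad\text{where }\mu=3|A|\nu.$$

Let $D_t$ be the largest value of $|\beta^\pi(h)-\alpha^\pi(s)|$ at depth $t$. Then $D_1\le\nu V_{\max}$, and subtracting the two recursions gives

$$D_t\le\|\hat q\|_1D_{t-1}+2V_{\max}\|\hat q-q\|_1\le(1+\mu)D_{t-1}+2\mu V_{\max}.$$

Since $H\mu\le1$, we get $D_H\le2H\mu(1+\mu)^HV_{\max}\le6H\mu V_{\max}$. Replacing $b$ by $\hat b$ adds at most $\nu V_{\max}$. ∎

### C.5 Proof of Lemma 5

Let $f^\top$ be the $j$th row of $F^+$. By (3),

$$f^\top Q_v(\eta)=\langle M_ve_j,\eta\rangle\,f^\top P_{1\bar v}.$$

The vector $f$ is nonzero and lies in the range of $P_{1\bar v}$, so $\|f^\top P_{1\bar v}\|\ge\sigma_k(P_{1\bar v})\|f\|$. Maximizing over unit $\eta$ gives $\|M_ve_j\|\,\sigma_k(P_{1\bar v})\le\|Q_v\|$. Hence $\|M_v(e_i-e_j)\|\,\sigma_k(P_{1\bar v})\le2\|Q_v\|$.

Substitute this into the definition of $C$, and use $\kappa\ge1$ and $\log(3k/\delta)\ge1$. The result is $C\le\delta\,\sigma_k(P_{1\bar v})/k^5$ for both values of $v$. ∎

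## D Proof of Theorem 2

Primes now mark the fitted model, and $|X|_1$ is the sum of the absolute entries of $X$. For $y=(a,r,z)$, define

$$\Gamma=R_{\bar a},\qquad J=\operatorname{diag}(T_{\bar a}b)Z_{\bar a}^\top,\qquad\Phi_y(\tilde s,s)=R_a(r|s)T_a(\tilde s|s)Z_a(z|\tilde s).$$

For each action $a$ and vector $x$, we have $\sum_{r,z}\|\Phi_yx\|_1\le\|x\|_1$.

**Matched moments.** Let $\xi$ now be the Euclidean error of the empirical law being fitted. It satisfies (5) with probability at least $1-\delta$. The true model is a candidate, so the fitted and true laws are within $2\xi$ of each other.

The action sequence $(\bar a,a,\bar a)$ has probability at least $1/(2|A|^2)$. Given this sequence, the two laws of $(r_1,z_2,r_2,z_3,r_3)$ are therefore within $\nu=4|A|^2|R|^{3/2}|Z|\xi$ in $\ell_1$. Take the marginals of $r_1$, of $(r_2,z_2)$ with $a=\bar a$, and of $(z_2,r_2,z_3,r_3)$. This gives, for every $a$,

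$$\|\Gamma'b'-\Gamma b\|_1\le\nu,\qquad|\Gamma'J'-\Gamma J|_1\le\nu,\qquad\sum_{r,z}|\Gamma'\Phi'_yJ'-\Gamma\Phi_yJ|_1\le\nu.\tag{8}$$

Put $\chi=12|S|\nu/(\sigma_R\omega m)$. For large $c_1$ we have $\chi\le\epsilon/(4H^2V_{\max})$, and in particular $\nu\le\omega m/2$.

**A linear map between the models.** The matrix $\Gamma^-=\Gamma^++b(\mathbf 1^\top-\mathbf 1^\top\Gamma^+)$ is a left inverse of $\Gamma$. Its columns sum to one, and its $\ell_1$ operator norm is at most $3\sqrt{|S|}/\sigma_R$. Put $\Psi=\Gamma^-\Gamma'$. Then $\mathbf 1^\top\Psi=\mathbf 1^\top$, and $\|b-\Psi b'\|_1\le\chi$ by (8). Moreover,

$$(\Phi_y\Psi-\Psi\Phi'_y)J'=\Phi_y\Gamma^-(\Gamma'J'-\Gamma J)-\Gamma^-(\Gamma'\Phi'_yJ'-\Gamma\Phi_yJ).\tag{9}$$

By Weyl's inequality, $\sqrt{|S|}\,\sigma_{|S|}(J')\ge\sigma_{|S|}(\Gamma'J')\ge\omega m-\nu\ge\omega m/2$. So each $e_s$ equals $J'g$ for some $g$ with $\|g\|_\infty\le2\sqrt{|S|}/(\omega m)$. Applying (9) to $g$ and using (8) gives

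$$\sum_{r,z}\|(\Phi_y\Psi-\Psi\Phi'_y)e_s\|_1\le\chi\qquad\text{for all }a,s.\tag{10}$$

**Telescoping.** Fix a policy. For each history $(y_1,\dots,y_t)$ consistent with it, put $f=\Phi_{y_t}\cdots\Phi_{y_1}b$, and define $f'$ likewise. The history has probability $\mathbf 1^\top f$ in the true model and $\mathbf 1^\top f'=\mathbf 1^\top\Psi f'$ in the fitted one. Extending it by $y$ gives

$$\Phi_yf-\Psi\Phi'_yf'=\Phi_y(f-\Psi f')+(\Phi_y\Psi-\Psi\Phi'_y)f'.$$

The vectors $f'$ for histories of length $t$ are nonnegative and have total mass one. By (10), the sum of $\|f-\Psi f'\|_1$ over histories therefore grows by at most $\chi$ per step.

The two laws of a whole episode are thus within $(H+1)\chi$ in $\ell_1$, and the two values differ by at most $H(H+1)\chi V_{\max}\le\epsilon/2$. This holds for every policy, so an optimal policy of the fitted model is $\epsilon$-optimal in the true one. ∎
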